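\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\medskip\noindent{\bf\underline{#1}:}}
\begin{document}

\title{Recovering Quadratically Many Patterns from\\
High-Precision Hebbian Couplings\\ with Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of stored patterns from the couplings of a network of $N$ neurons
is studied for the weighted Hebb rule, when the weights are generic and unknown
and the couplings are given to polynomially many binary digits. A deterministic
polynomial-time algorithm is shown to recover, with high probability, all of
$p\le cN^2$ uniformly random binary patterns, for any $c<1/144$. With a smaller
constant the patterns may be biased and correlated, as long as each has extensive
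min-entropy given its predecessors. The order $N^2$ is optimal. For rationally
independent weights, uniformly random binary patterns form with high probability
the unique shortest decomposition of the coupling matrix when $p\le N(N-7)/2$,
and they never do so when $p>N(N-1)/2+1$. For random patterns with a sufficiently
large polynomial number of activity levels, polynomial-time recovery extends to
$(\frac12-\epsilon)N^2$ patterns. With equal weights, recovery of random binary
patterns is already impossible at $p=2N\log_2N$. These results concern the
information held in the couplings, not the attractors of the dynamics.
\end{abstract}

\section{Introduction}

A network of $N$ neurons built with the Hebb rule can hold about $0.14N$ random
patterns as attractors [1,2]. Marzban and Viswanathan [3] let each pattern enter
the rule with its own weight. Their aim was to lift the degeneracy among the
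patterns, and for finitely many patterns they showed how the minima of the free
energy change as a result. Here we shall ask what lifting the degeneracy does to
the coupling matrix itself. How many patterns does it retain, and how many can be
read out of it efficiently when no cue is supplied?

The readout problem has been studied from several directions. Ref.~[4] treats a
fixed number of patterns observed through noisy synapses. The decimation scheme
of ref.~[5] handles a number $p$ of patterns proportional to $N$, but takes
exponential time. Kueng and Tropp [6] decompose exactly the matrices given by the
weighted Hebb rule in polynomial time. Their method allows any positive weights,
but its hypothesis on the patterns forces $p\le\frac12(1+\sqrt{8N-7})$.

We shall find that generic weights allow polynomial-time readout of $cN^2$ random
binary patterns, a constant fraction of the number of synapses. The weights need
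not be known, and may be an exponentially small random perturbation of equal
weights. The patterns need not be nearly orthogonal. We also show that uniformly
random patterns cease to be the unique shortest decomposition of the matrix at
$p=N^2/2-O(N)$. For random patterns with polynomially many activity levels, any
fixed fraction of this limit is reached in polynomial time. The algorithm needs
polynomially many digits of each coupling, so it tolerates only exponentially
small noise. A counting argument shows that this is true of every method at such
loads.

The algorithm has two stages. The first finds the integer relations among the
couplings by lattice reduction [7], as Nguyen and Stern did for the hidden subset
sum problem [8]. The polynomial-time completion of their method in ref.~[9] needs
of order $p^2$ observed numbers, which here would mean $p=O(N)$. Our second stage
uses instead the fact that the unknown matrices have rank one. Finding rank-one
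matrices in their linear span is a familiar step in tensor decomposition. It is
known to be tractable for {\sl generic} vectors, up to a certain fixed fraction
of the ambient dimension [10,11,12]. Such results say nothing about binary
vectors, all of which might lie in the exceptional algebraic set. The main new
ingredient is a lemma which carries statements about generic vectors over to any
distribution of extensive min-entropy on the cube. A second ingredient, a
configuration built from a graph without large cliques, brings the tractable
fraction for generic symmetric matrices arbitrarily close to one.

In section 2 we set up the problem and carry out the first stage. Section 3 gives
a condition under which the second stage succeeds, and the tools for verifying
it. The critical loads are derived in section 4, and section 5 collects the
results and their limitations.

\section{The weighted Hebb matrix}

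Given patterns $\sigma^1,\dots,\sigma^p$ and weights $0<g_\mu\le2$, the couplings
are
\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^p g_\mu\,\sigma^\mu_i\sigma^\mu_j ,
\qquad 1\le i,j\le N,
\end{equation}
with the diagonal included. The patterns lie in $\{\pm1\}^N$, except at the end
of section 4. To cover that case too, we allow in Lemma 1 any integer entries of
size at most $Q\le N^C$, with $C$ fixed. We take $N$ large, and $p\le N^2$ in all
algorithmic statements.

The data consist of an integer $b$ and integers $t_{ij}$, $i\le j$, with
\begin{equation}
|t_{ij}-2^bNJ_{ij}|\le1 .
\end{equation}
The errors in (2) are arbitrary, and neither $p$ nor the weights are given. To
{\sl recover} the patterns means to list them exactly, up to order and up to the
sign of each, with nothing else on the list. We write $M=N(N+1)/2$ and
\[
V=\mathrm{span}\{\sigma^\mu(\sigma^\mu)^T:\ \mu=1,\dots,p\}.
\]

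\head{Limits from counting}

Let the patterns be independent and uniform on $\{\pm1\}^N$. Any particular list
is the correct answer with probability at most $p!\,2^{-p(N-1)}$. If the data can
take at most $D$ values, no method succeeds with probability greater than
$D\,p!\,2^{-p(N-1)}$.

For the usual Hebb rule, $g_\mu=1$, we have
$D\le(p+1)^{N(N-1)/2}\le N^{N^2}$. The success probability therefore tends to
zero for $2N\log_2N\le p\le N^2$, even if $J$ is known exactly. For general
weights, $D\le(4p2^b+3)^M$. Recovering $cN^2$ patterns thus requires $b$ to be at
least of order $N$.

\head{Generic weights}

We measure how far the weights are from satisfying an integer relation by
\[
\gamma=\min\{|a\cdot g|:\ a\in\Z^p,\ 0<\|a\|_\infty\le2^{N^3}\}.
\]
The only assumption the algorithm makes about the weights is that $\gamma>0$ and
\begin{equation}
b\ge N^3+\log_2(1/\gamma).
\end{equation}

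Suppose, for example, that $p\le N^2/2$ and that the weights are independent with
densities at most $1/\rho$. For a nonzero integer vector $a$ we have
$P(|a\cdot g|<\delta)\le2\delta/\rho$. At most $2^{(N^3+2)N^2/2}$ vectors enter
the definition of $\gamma$, so $\gamma\ge\rho\,2^{-N^5}$ with probability at
least $1-2^{-N}$. In that event (3) holds as soon as
\begin{equation}
b\ge2N^5+\log_2(1/\rho).
\end{equation}
This is polynomial in $N$ even for weights drawn uniformly from $[1,1+2^{-N}]$.

\begin{lemma}
Under (2) and (3), a rational basis of $V$ can be computed in time polynomial in
$N$ and $b$. If the matrices $\sigma^\mu(\sigma^\mu)^T$ are linearly independent,
then once they are known the weights can be computed to within $2^{N^3-b}$.
\end{lemma}

\begin{proof}
Identify a symmetric matrix with the vector of its $M$ entries with $i\le j$.
Then $NJ=Yg$, where $Y$ is an $M\times p$ integer matrix with column space $V$
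and entries of size at most $Q^2$. Let $r$ be its rank. All its minors have size
at most $L=(MQ^2)^M$. Consider the lattice
\[
\Lambda=\{(u,\,u\cdot t):\ u\in\Z^M\}\subset\Z^{M+1},
\]
and define $R$ by $\log_2R=N^3/2$. For large $N$ we have $2^MML\le R$.

By Cramer's rule, $\ker Y^T$ contains $M-r$ independent integer vectors $u$ with
$\|u\|_\infty\le L$. For these, (2) gives $|u\cdot t|\le ML$, so the
corresponding lattice vectors have length at most $2ML$. The algorithm of
ref.~[7] produces in polynomial time a basis of $\Lambda$ with the following
property (Proposition 1.12 there): if $\Lambda$ contains $j$ independent vectors
of length at most $\ell$, the first $j$ basis vectors have length at most
$2^{(M-1)/2}\ell$. Hence at least $M-r$ basis vectors have length at most $R$.

Conversely, let $(u,u\cdot t)$ have length at most $R$, and put $a=Y^Tu$. Then
$\|a\|_\infty\le MQ^2R\le2^{N^3}$, and
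\[
|a\cdot g|\le2^{-b}(|u\cdot t|+\|u\|_1)\le2^{-b}(M+1)R<2^{N^3-b}\le\gamma .
\]
So $a=0$. The basis vectors of length at most $R$ therefore yield a basis of
$\ker Y^T$, whose orthogonal complement is $V$.

For the last claim, invert a nonsingular $p\times p$ submatrix of $Y$. The
entries of the inverse have size at most $L$, so the error in each weight is at
most $pL2^{-b}\le2^{N^3-b}$.
\end{proof}

The weights play no further part in the algorithm. It remains to find the
patterns in $V$.

\section{Rigidity}

In this section $V$ is any space of real symmetric $n\times n$ matrices, and
$k\ge2$ is a fixed integer. Let $W_k(V)$ be the space of symmetric tensors $F$ of
order $k+1$ such that fixing the last $k-1$ indices of $F$ always gives a matrix
in $V$. Write $\partial_iF$ for the tensor of order $k$ obtained by setting the
last index equal to $i$.

We shall call $V$ {\sl $k$-rigid} if $\partial_1$ is injective on $W_k(V)$. A
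subspace of a $k$-rigid space is again $k$-rigid. Rigidity allows one to use the
standard eigenvalue method for polynomial equations; see ref.~[13] for its use on
equations of low degree satisfied by a set of points.

\begin{lemma}
Let $V$ be $k$-rigid. Every nonzero $z\in\R^n$ with $zz^T\in V$ has $z_1\ne0$,
and there are at most $n^k$ such vectors with $z_1=1$. Given a rational basis of
$V$, the rational ones among them can be listed in polynomial time.
\end{lemma}

\begin{proof}
Put $W=W_k(V)$. By rigidity $\dim W\le n^k$. If $zz^T\in V$, then
$z^{\otimes(k+1)}\in W$ and $\partial_iz^{\otimes(k+1)}=z_iz^{\otimes k}$. So
$z_1\neq0$, and we normalise $z_1=1$.

Choose a linear map $P$ from tensors of order $k$ to $W$ such that $P\partial_1$
is the identity on $W$. Define operators $X_i=P\partial_i$ on $W$. Then
\[
X_i\,z^{\otimes(k+1)}=z_i\,P\partial_1z^{\otimes(k+1)}=z_i\,z^{\otimes(k+1)} .
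\]
Thus $z$ is a joint eigenvalue of $X_1,\dots,X_n$. For every $j$, the operators
$X_1,\dots,X_j$ have at most $\dim W$ joint eigenvalues, whether or not they
commute. Indeed, distinct joint eigenvalues give distinct eigenvalues of a
generic linear combination.

If $V$ has a rational basis, then $W$, $P$ and the $X_i$ are found by rational
linear algebra of polynomial size. The rational eigenvalues of each $X_i$ are
found by factoring its characteristic polynomial [7]. We build the rational joint
eigenvalues one coordinate at a time. Each $(z_1,\dots,z_{j-1})$ already found is
extended by each rational eigenvalue $z_j$ of $X_j$, and is kept if
$\bigcap_{i\le j}\ker(X_i-z_i)\ne0$. At most $n^k$ candidates survive each step.
At the end we keep those with $zz^T\in V$.
\end{proof}

\head{Generic patterns}

Rigidity, together with linear independence, is an open condition, so one example
is enough to establish it for generic vectors. For $k=2$ the next lemma gives
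$p\le\lfloor(n-1)^2/4\rfloor$. This is essentially the range in which Conca,
Trung and Valla [14] showed that generic points have a Koszul coordinate ring, and
hence an ideal generated by quadrics. We need an explicit degree bound, and also
larger $k$.

\begin{lemma}
Suppose that some graph with $n-1$ vertices and $p$ edges has no clique on $k+1$
vertices. Then there is a nonzero polynomial $\Phi$ in $p$ vectors
$z^1,\dots,z^p\in\R^n$, of degree at most $2(n-1)^{k-1}$ in each of them, with
the following property. Whenever $\Phi\ne0$, the matrices $z^\mu(z^\mu)^T$ are
linearly independent and their span is $k$-rigid.
\end{lemma}

\begin{proof}
Let $E$ be the space of symmetric tensors of order $k-1$ whose entries vanish
whenever some index equals $1$. Its dimension is at most $(n-1)^{k-1}$. For
$G_1,\dots,G_p\in E$ put
\begin{equation}
F=\sum_\mu z^\mu\otimes z^\mu\otimes G_\mu,\qquad
\Psi(G_1,\dots,G_p)=F-\mathrm{Sym}\,F,
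\end{equation}
where Sym averages over all permutations of the indices. We claim that the linear
map $\Psi$ is injective exactly when the $z^\mu(z^\mu)^T$ are independent and
their span $V$ is $k$-rigid.

Suppose these two properties hold and $\Psi(G_1,\dots,G_p)=0$. Then $F\in W_k(V)$
and $\partial_1F=0$. Rigidity gives $F=0$, and independence gives $G_\mu=0$.

Suppose next that $\Psi$ is injective. A relation
$\sum c_\mu z^\mu(z^\mu)^T=0$ puts $(c_1G,\dots,c_pG)$ in its kernel for every
$G\in E$, so the matrices are independent. Any $F\in W_k(V)$ is then uniquely of
the form $\sum z^\mu\otimes z^\mu\otimes G_\mu$, and the $G_\mu$ are symmetric.
If $\partial_1F=0$, independence shows that the $G_\mu$ lie in $E$. They then lie
in the kernel of $\Psi$, so $F=0$. This proves the claim.

Now label the vertices of the graph $2,\dots,n$, and attach to each edge
$\{i,j\}$ the vector $e_1+e_i+e_j$. The resulting matrices are independent, since
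only the one attached to $\{i,j\}$ has a nonzero $(i,j)$ entry. Every matrix $B$
in their span $V$ satisfies
\[
B_{ii}=B_{1i}\quad(i\ge2),\qquad
B_{ij}=0\quad(i,j\ge2\mbox{ distinct and not adjacent}).
\]
Let $F\in W_k(V)$ have $\partial_1F=0$, and consider any entry of $F$. If one of
its indices is $1$, the entry vanishes. If an index $i$ is repeated, the first
relation lets us replace one copy of $i$ by $1$, and again the entry vanishes.
Otherwise the indices are $k+1$ distinct vertices. Two of them are not adjacent,
and the second relation applies. So $F=0$ and $V$ is $k$-rigid.

Thus $\Psi$ is injective at this configuration. Take for $\Phi$ a maximal minor
of $\Psi$ which is nonzero there. The vector $z^\mu$ occurs in only $\dim E$
columns of $\Psi$, and occurs quadratically, which gives the degree bound.
\end{proof}

\head{Binary patterns}

A nonzero polynomial may vanish on the whole cube, as $z_1^2-z_2^2$ does. So
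Lemma 3 cannot be applied to binary patterns directly. The next lemma shows that,
after a generic projection to a smaller dimension, even a polynomial of degree
proportional to $N$ vanishes on only an exponentially small part of the cube.

\begin{lemma}
Let $A$ be a real $n\times N$ matrix whose entries are algebraically independent
over the rationals. Let $d\ge1$ and $m=n+d-1\le N$. Then every nonzero real
polynomial $f$ on $\R^n$ of degree at most $d$ satisfies
\[
\#\{\sigma\in\{\pm1\}^N:\ f(A\sigma)=0\}\le\sum_{i<m}\binom Ni .
\]
The coefficients of $f$ may depend on $A$.
\end{lemma}

\begin{proof}
Let $Z\subset\{\pm1\}^N$ have more than $\sum_{i<m}\binom Ni$ elements. We show
that no nonzero polynomial of degree at most $d$ vanishes on $AZ$.

By the Sauer--Shelah lemma [15], there is a set $S$ of $m$ coordinates on which
the elements of $Z$ realise all $2^m$ choices of sign. Let $A_0$ have columns
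$a_i=(1,i,\dots,i^{n-1})^T$ for $i\in S$, and zero columns elsewhere. Any $n$ of
the $a_i$ span $\R^n$, and $A_0Z$ consists of all the points
$\sum_{i\in S}\pm a_i$.

Let $f$ be a nonzero polynomial of degree $e\le d$. If $e\ge1$, then among any
$n$ of the $a_i$ there is one along which the top homogeneous part of $f$ has a
nonzero derivative. For that $i$, the difference $f(z+a_i)-f(z-a_i)$ has degree
exactly $e-1$. We can repeat this $e$ times with distinct indices, since at least
$m-d+1=n$ unused indices remain before each step. The result is a nonzero
constant. Evaluated at the sum of the unused $a_i$, it is a signed sum of values
of $f$ on $A_0Z$. So $f$ does not vanish on all of $A_0Z$.

For an $n\times N$ matrix $A'$, form the array of the values of all monomials of
degree at most $d$ at the points $A'\sigma$, $\sigma\in Z$, with one column for
each monomial. We have shown that it has full column rank at $A'=A_0$. One of its
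maximal minors is therefore a nonzero integer polynomial in the entries of $A'$.
This minor cannot vanish at $A'=A$, so the array has full column rank there too.
\end{proof}

\section{Critical Loads}

The algorithm is now fixed: compute $V$ by Lemma 1, list its rank-one matrices by
Lemma 2, and solve for the weights. It is deterministic. The projection $A$
appears only in the analysis.

\head{Efficient recovery of binary patterns}

We assume only that each pattern is unpredictable given the earlier ones. More
precisely, for some fixed $0<h\le1$,
\begin{equation}
P(\sigma^\mu=\tau\mid\sigma^1,\dots,\sigma^{\mu-1})\le2^{-hN}
\quad\mbox{for all $\mu$ and all }\tau\in\{\pm1\}^N .
\end{equation}
Independent uniform patterns have $h=1$. Condition (6) also covers patterns with
independent bits of fixed bias. It covers as well sequences in which each pattern
is a copy of an earlier one, with its bits flipped independently with a small
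fixed probability. Let $H(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$,
and define $\theta_h\in(0,\frac12]$ by $H(\theta_h)=h$.

\begin{theorem}
Fix $c<\theta_h^2/36$; for independent uniform patterns this means $c<1/144$. Let
$p\le cN^2$ binary patterns satisfy (6). With probability $1-e^{-\Omega(N)}$ over
the patterns, the following holds for all weights and data satisfying (2) and
(3). The algorithm with $k=2$ recovers the patterns exactly, and the weights to
within $2^{N^3-b}$, in time polynomial in $N$ and $b$.
\end{theorem}

\begin{proof}
Choose $0<\theta<\theta_h$ with $c<\theta^2/36$, and set
\[
s=\lfloor\theta N/3\rfloor,\qquad n=s+1,\qquad d=2s,\qquad m=n+d-1=3s\le\theta N .
\]
For large $N$ we have $p\le\lfloor s^2/4\rfloor$, so there is a bipartite graph
with $s$ vertices and $p$ edges. Lemma 3 with $k=2$ supplies a polynomial $\Phi$
of degree at most $d$ in each vector. Fix $A$ as in Lemma 4 and put
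$z^\mu=A\sigma^\mu$.

We substitute $z^1,z^2,\dots$ into $\Phi$ in turn. Suppose the polynomial is
still nonzero after $\mu-1$ substitutions. Expand it in the last $p-\mu$ vectors
and select a nonzero coefficient $f$. This is a polynomial of degree at most $d$
in the $\mu$th vector, and it is determined by $\sigma^1,\dots,\sigma^{\mu-1}$.
By Lemma 4 and (6), the conditional probability that $f(A\sigma^\mu)=0$ is at
most
\[
2^{-hN}\sum_{i<m}\binom Ni\le2^{-(h-H(\theta))N}.
\]
Hence $\Phi(z^1,\dots,z^p)\ne0$ except with probability
$p\,2^{-(h-H(\theta))N}$. We assume this from now on.

The matrices $z^\mu(z^\mu)^T$ are then independent, and their span $V'$ is
$2$-rigid. Since $\partial_1$ maps $W_2(V')$ injectively into $V'$, we have
$\dim W_2(V')\le p$. The $p$ tensors $(z^\mu)^{\otimes3}$ are independent and lie
in $W_2(V')$, so they form a basis of it.

We now return to dimension $N$. The matrices $\sigma^\mu(\sigma^\mu)^T$ are
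independent, because their images under $B\mapsto ABA^T$ are. Let $F$ be a
rational element of $W_2(V)$, and write
$F=\sum_\mu\sigma^\mu\otimes\sigma^\mu\otimes w^\mu$ with rational vectors
$w^\mu$. Applying $A$ to all three indices gives
\[
\sum_\mu z^\mu\otimes z^\mu\otimes Aw^\mu\in W_2(V').
\]
So $Aw^\mu$ is a multiple of $A\sigma^\mu$. The $2\times2$ minors of the pair
$(Aw^\mu,A\sigma^\mu)$ are polynomials in the entries of $A$ with rational
coefficients. Since they vanish at $A$, they vanish identically, and $w^\mu$ is a
multiple of $\sigma^\mu$. The space $W_2(V)$ has a rational basis, so we conclude
that
\begin{equation}
W_2(V)=\mathrm{span}\{(\sigma^\mu)^{\otimes3}:\ \mu=1,\dots,p\}.
\end{equation}

As $\partial_1(\sigma^\mu)^{\otimes3}=\pm\sigma^\mu(\sigma^\mu)^T$, the space $V$
is $2$-rigid. Finally, suppose that
$zz^T=\sum c_\mu\sigma^\mu(\sigma^\mu)^T\neq0$. Then
$z^{\otimes3}=\sum\sigma^\mu\otimes\sigma^\mu\otimes c_\mu z$ lies in $W_2(V)$.
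By (7), each $c_\mu z$ is a multiple of $\sigma^\mu$, and some $c_\mu$ is
nonzero. So the list produced by Lemma 2 consists exactly of the vectors
$\sigma^\mu/\sigma^\mu_1$. Lemma 1 supplies both $V$ and the weights.
\end{proof}

\head{The limit of uniqueness}

We next show that the order $N^2$ cannot be improved, and locate the load at
which the patterns stop being the shortest description of $J$. Linear
independence of the matrices $\sigma^\mu(\sigma^\mu)^T$ up to $(1-o(1))N^2/2$
random patterns follows from work on Reed--Muller codes [16]. We must also
exclude every other pattern from their span.

\begin{theorem}
(a) Let $p\le N(N-7)/2$ patterns be independent and uniform on $\{\pm1\}^N$. With
probability $1-e^{-\Omega(N)}$, the following holds for all weights which are
linearly independent over the rationals. Up to order and signs, (1) is the only
representation of $J$ by at most $p$ binary patterns with real weights.

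(b) If $p>N(N-1)/2+1$, then for any binary patterns and positive weights, $J$ has
a representation with positive weights and fewer than $p$ binary patterns.
\end{theorem}

\begin{proof}
The matrices $\sigma\sigma^T$ have constant diagonal, so they lie in a space of
dimension $N(N-1)/2+1$. Part (b) is then Carath\'eodory's theorem for cones.

For (a), put $n=N-1$. Choose signs so that $\sigma_1=1$, and write
$\sigma_{i+1}=1-2x_i$ with $x\in\{0,1\}^n$. The patterns become independent
uniform points $x^1,\dots,x^p$, which are distinct except with probability
$p^22^{-n}$. Let $y(x)$ be the vector of the monomials $1$, $x_i$ and $x_ix_j$,
$i<j$. These monomials span the same functions on the cube as the entries of
$\sigma\sigma^T$. The vectors $y(x)$ and the matrices $\sigma\sigma^T$ therefore
obey the same linear relations.

A relation among distinct points can be taken to have coprime integer
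coefficients. Reducing it gives a nonempty set $B$ of these points with
$\sum_{x\in B}y(x)=0$ modulo $2$. Such a set has at least $8$ elements. Indeed, a
set of at most $7$ points can be cut down to one point by fixing at most two
coordinates, keeping the smaller nonempty part each time. Some polynomial of
degree at most two then has sum $1$ over the set.

Let $U$ count the pairs $(S,x)$ with $S\subset\{1,\dots,p\}$, $|S|\ge7$,
$x\in\{0,1\}^n$ and $y(x)+\sum_{\mu\in S}y(x^\mu)=0$ modulo $2$. If the $x^\mu$
are distinct and $U=0$, the matrices $\sigma^\mu(\sigma^\mu)^T$ are independent,
and $V$ contains no other matrix $\tau\tau^T$ with $\tau$ binary.

To estimate $U$, let $q$ be a uniformly random multilinear polynomial of degree
at most two over $\mathbb{F}_2$, and put $\beta(q)=2^{-n}\sum_x(-1)^{q(x)}$. By
orthogonality of characters,
\[
\mathbb{E}\,U=2^n\sum_{j\ge7}\binom pj\,\mathbb{E}\,\beta(q)^{j+1}.
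\]
The alternating form $q(x+u)+q(x)+q(u)+q(0)$ is uniformly distributed, and its
rank $r$ is even. In $\beta(q)^2=2^{-2n}\sum_{u,x}(-1)^{q(x+u)+q(x)}$, only those
$u$ in the kernel of the form contribute. Hence $|\beta(q)|\le2^{-r/2}$.

There are at most $4\cdot2^{r(n-r)}$ subspaces of dimension $n-r$, and each lies
in the kernel with probability $2^{\binom r2-\binom n2}$. So the rank equals $r$
with probability at most $4\cdot2^{-\binom{n-r}2}$, and
\begin{equation}
\mathbb{E}\,U\le2^{n+2}\sum_{r\ \mathrm{even}}2^{-\binom{n-r}2}\,\Sigma_r,
\qquad
\Sigma_r=\sum_{j\ge7}\binom pj2^{-r(j+1)/2}.
\end{equation}
Since $p\le n^2/2$, we have the following bounds for large $n$.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
range of $r$ & $\Sigma_r$ is at most & $\binom{n-r}2$ is at least\\ \hline
$r=0$ & $2^p$ & $p+2N+1$\\ \hline
$2\le r\le n/10$ & $(3/2)^p\le2^{0.3n^2}$ & $0.4n^2$\\ \hline
$n/10<r\le n/2$ & $(1+2^{-n/20})^p\le2$ & $0.1n^2$\\ \hline
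$r>n/2$ & $2p^72^{-2n}$ & $0$\\ \hline
\end{tabular}
\end{center}
Every term of (8) is thus exponentially small, and
$P(U\neq0)\le e^{-\Omega(N)}$.

Now let $J$ have a second representation, by patterns $\tau^1,\dots,\tau^{p'}$
with $p'\le p$. Let $V'$ be the span of the $\tau^\nu(\tau^\nu)^T$. In the
notation of Lemma 1, an integer vector $u$ orthogonal to $V'$ is orthogonal to
$NJ=Yg$. Rational independence of the weights gives $Y^Tu=0$. Hence
$V\subset V'$, and comparing dimensions gives $V=V'$ and $p'=p$. So the
$\tau^\nu$ are the stored patterns, up to order and signs. The weights agree by
linear independence.
\end{proof}

\head{Patterns with many levels}

When the neurons have many activity levels, Lemma 3 can be used without any
projection, and with large $k$. The algorithm then comes arbitrarily close to
$N^2/2$. This is again the limit, since symmetric matrices form a space of
dimension $M$ and the argument for Theorem 2(b) applies when $p>M$.

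\begin{theorem}
Fix $0<\epsilon<\frac12$, and put $k=\lceil1/\epsilon\rceil$ and $Q=N^{k+2}$. Let
$p\le(\frac12-\epsilon)N^2$ patterns be independent and uniform on
$\{1,\dots,Q\}^N$. With probability $1-O(1/N)$ over the patterns, the following
holds for all weights and data satisfying (2) and (3). The patterns can be
recovered exactly, and the weights to within $2^{N^3-b}$, in time polynomial in
$N$ and $b$, with an exponent depending on $\epsilon$.
\end{theorem}

\begin{proof}
Let $T$ be the number of edges of the balanced complete $k$-partite graph on
$N-1$ vertices. Then $(1-\frac1k)\binom{N-1}2\le T\le N^2/2$, so
$p/T\le1-\epsilon/2$ for large $N$. We generate the stored patterns by drawing
$T$ independent patterns and then choosing a uniformly random subset of size $p$.
Let $V_T\supset V$ be the span of all $T$ matrices $\sigma^\mu(\sigma^\mu)^T$.

Apply Lemma 3 to this graph, with $n=N$. The polynomial $\Phi$ has total degree
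at most $2TN^{k-1}\le N^{k+1}$. By the Schwartz--Zippel lemma it vanishes at our
$T$ patterns with probability at most $N^{k+1}/Q=1/N$. Otherwise the $T$ matrices
are independent, and both $V_T$ and $V$ are $k$-rigid.

A subspace of dimension $j$ contains at most $Q^j$ points of $\{1,\dots,Q\}^N$.
So every set of at most $\sqrt N$ of the patterns is linearly independent, except
with probability at most $\sqrt N\,T^{\sqrt N}Q^{\sqrt N-N}=o(1/N)$.

Fix $T$ patterns with both properties. By Lemma 2, $V_T$ contains at most $N^k$
nonzero matrices $zz^T$ up to scale. Consider one for which $z$ is not a multiple
of any of the $T$ patterns. It has a unique expansion
$zz^T=\sum_{\mu\in S}c_\mu\sigma^\mu(\sigma^\mu)^T$ with all $c_\mu\ne0$, and
$|S|\ge2$. If $|S|\le\sqrt N$, the right side would have rank $|S|$, which is
impossible. So $|S|>\sqrt N$. This matrix lies in $V$ only if the random subset
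contains $S$, which has probability at most $(p/T)^{|S|}$. The probability that
any such matrix lies in $V$ is therefore at most
$N^k(1-\epsilon/2)^{\sqrt N}=o(1/N)$. The matrices of the $T-p$ unused patterns
are not in $V$ either, by independence.

Lemma 2 thus lists exactly the stored patterns, up to scale. The entries of every
pattern are coprime, except with probability at most
$p\sum_{a\ge2}a^{-N}=o(1/N)$, and this fixes the scale. Lemma 1 supplies $V$ and
the weights.
\end{proof}

\section{Conclusion}

Generic weights, however slightly they differ, change the number of patterns that
a precisely known Hebbian coupling matrix determines. Our results, which hold
with high probability for large $N$, can be summarised as follows.

(1) With equal weights, $2N\log_2N$ uniformly random binary patterns cannot be
recovered by any method. With rationally independent weights, such patterns form
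the unique shortest decomposition of $J$ up to $p=N^2/2-O(N)$, and no further.

(2) Let the weights be independent with densities at most $1/\rho$, and let the
couplings be known to the number of digits in (4). Then $cN^2$ binary patterns
are recovered in time polynomial in $N$ and $\log(1/\rho)$, without knowledge of
the weights. Any $c<1/144$ is allowed for uniform patterns, and any
$c<\theta_h^2/36$ for correlated patterns satisfying (6).

(3) Under the same conditions, $(\frac12-\epsilon)N^2$ uniformly random patterns
with $N^{\lceil1/\epsilon\rceil+2}$ levels are recovered in polynomial time, for
each fixed $\epsilon$.

High precision is used only to find the space $V$. The fourth-order Hebb tensor
$\sum_\mu(\sigma^\mu)^{\otimes4}$, viewed as an operator on matrices, has $V$ as
its range. Our proofs therefore also show that this tensor, whose entries are
integers of $O(\log N)$ digits, can be decomposed in polynomial time for the
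patterns and loads of Theorems 1 and 3.

We make no claim that the patterns are attractors of the network at these loads,
and two gaps remain. For binary patterns we have not closed the interval between
the constants $1/144$ and $1/2$. The obstacle is that for $k\ge3$ the degree in
Lemma 3 grows faster than $N$, which is beyond the reach of Lemma 4. We have also
not determined how many digits efficient recovery requires, between the order $N$
forced by counting and the order $N^5$ used here.

\end{document}
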